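# The cost of rank deficiency in regularized factorized linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du's regularized algorithms solve a factorized system $ABx=b$ at essentially the slower of the rates for the two factors, provided that $A$ has full column rank and $B$ has full row rank. We determine how much of this survives when $A$ has a null space of dimension at most $d$. Let $\kappa_A$ bound the condition number of $A$, let $\kappa$ be the error bound constant of the regularized problem, and let $L=\log(1/\varepsilon)$. For consistent systems of unrestricted dimension, in exact arithmetic, relative accuracy $\varepsilon$ costs
$$\Theta\Big(\kappa_A\Big[L+(d+1)\log\Big(1+\frac{\kappa L}{d+1}\Big)\Big]\Big)$$
products with $A$ or $A^\top$ in the worst case, and $\Theta(\kappa L)$ products with $B$ or $B^\top$. The lower bounds hold for all randomized algorithms, the first even when $B$ is a known diagonal matrix. A deterministic algorithm that knows the parameters attains both bounds at once. We also show that Du's rate does not extend to rank-deficient $A$ for span methods with length-squared sampling.

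## 1 Introduction

We consider the problem
$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in\operatorname*{argmin}_{z\in\mathbb R^n}\|b-ABz\|,\tag{1}$$
where $A\in\mathbb R^{m\times\ell}$, $B\in\mathbb R^{\ell\times n}$, $b\in\mathbb R^m$, and $f$ is strongly convex. The standard objectives are $f_\lambda(x)=\frac12\|x\|^2+\lambda\|x\|_1$ with $\lambda\ge0$.

When $\operatorname{rank}(A)=\operatorname{rank}(B)=\ell$, the vector $y=Bx$ is determined by $A$ and $b$ alone. Ma, Needell, and Ramdas [14] exploited this by interlacing Kaczmarz iterations for $Ay=b$ and $Bx=y$. Du [5] extended the approach to general $f$ with the RK-RRK and RGS-RRK algorithms. Their rate is arbitrarily close to the worse of the two individual rates, so the costs of the factors essentially add. Du left rank-deficient factors as an open direction. The difficulty is that $Ay=b$ then has many solutions, and the right one depends on $B$ and $f$.

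The closest lower bounds concern two extremes. For a single nonsingular matrix of condition number $\kappa_A$, Dereziński, Epperly, and Meyer [4] proved that randomized algorithms need $\Omega(\kappa_AL)$ products to reach relative residual $\varepsilon$. Shamir [19] gave a short proof. For smooth strongly convex minimization under affine constraints, Salim et al. [17], building on Scaman et al. [18], found matching bounds in which the condition numbers multiply. Related products appear in [20]. The lower bound of [17] is for span methods and places no restriction on the null space. Since conjugate gradients handle a few exceptional eigenvalues cheaply [1], one expects a small null space to cost less. We know of no earlier bound that determines this dependence.

In this paper we determine it up to absolute constants. Put
$$L=\log(1/\varepsilon),\qquad \Phi=L+(d+1)\log\Big(1+\frac{\kappa L}{d+1}\Big).\tag{2}$$
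On the class of Definition 2.1, with no restriction on the dimensions, $\Theta(\kappa_A\Phi)$ products with $A,A^\top$ and $\Theta(\kappa L)$ products with $B,B^\top$ are necessary and simultaneously sufficient (Theorems 3.3, 3.4, and 4.4). For $f_0$ and $B$ of full row rank, $\kappa$ can be taken to be the condition number of $B$. The first count behaves as follows.

| Rank deficiency | Order of the number of products with $A,A^\top$ |
|---|---|
| $d=0$ | $\kappa_A(L+\log\kappa)$ |
| $d+1\le L$ | $\kappa_A(L+(d+1)\log\kappa)$ |
| $L\le d+1\le\kappa L$ | $\kappa_A(d+1)\log(1+\kappa L/(d+1))$ |
| $d+1\ge\kappa L$ | $\kappa_A\kappa L$ |

Thus each missing rank costs one more low-accuracy solve with $A$, until the product of the condition numbers is reached. The lower bounds hold for every $f_\lambda$. The upper bounds allow nonsmooth $f$ and any rank of $B$.

The same examples apply to span methods that sample rows and columns as Du's do. For $f_0$, these can need $\Omega(m^{1/3})$ times as many steps as the full-rank rate predicts (Theorem 4.5 and Remark 4.6).

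Section 2 fixes the problem class. Section 3 gives the algorithms, and Section 4 gives the examples and lower bounds. Section 5 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the least nonzero singular value, and $A_{i,:}$, $A_{:,j}$ for rows and columns. The matrix $P=A^\dagger A$ is the orthogonal projector onto $\operatorname{range}(A^\top)$. Logarithms are natural, and all implied constants are absolute.

### 2.2 Convex optimization basics

Let $f:\mathbb R^n\to\mathbb R$ be $1$-strongly convex. Its conjugate $f^*$ has a $1$-Lipschitz gradient, and $z\in\partial f(x)$ is equivalent to $x=\nabla f^*(z)$ [2]. For such a pair, the Bregman distance satisfies
$$D_{f,z}(x,y)=f(y)+f^*(z)-\langle z,y\rangle\ge\tfrac12\|x-y\|^2.\tag{3}$$

We use the following result on making gradients small ([10, 16]; see also [11, Theorem 2]). Let $\psi$ be convex with a $\Lambda$-Lipschitz gradient and a minimizer $w_\psi$. There is a deterministic method that starts at $v$, makes $O(N)$ gradient evaluations, and returns $w$ with
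$$\|\nabla\psi(w)\|\le\Lambda\|v-w_\psi\|/N^2.\tag{4}$$

### 2.3 The problem class

Unless stated otherwise, $\kappa_A\ge2$, $\kappa\ge4$, $0<\varepsilon\le1/25$, and $d\ge0$ is an integer. Let $x_\star$ solve (1).

**Definition 2.1.** The class $\mathcal C(\kappa_A,\kappa,d)$ consists of the instances of (1), of any dimensions, such that:

- (a) the nonzero singular values of $A$ lie in $[1/\kappa_A,1]$, and $\ell-\operatorname{rank}(A)\le d$;
- (b) $\|B\|\le1$ and $AA^\dagger b\in\operatorname{range}(AB)$;
- (c) $f$ is $1$-strongly convex, and for all $x$ and all $z\in\partial f(x)\cap\operatorname{range}(B^\top A^\top)$,
$$D_{f,z}(x,x_\star)\le\tfrac12\kappa^2\|PB(x-x_\star)\|^2.\tag{5}$$

The range condition in (b) holds if the system is consistent or if $B$ has full row rank. Under it, the constraint in (1) reads $PBx=A^\dagger b$.

For $P=I$, condition (5) is Du's error bound [5, Lemma 2.7] with $\nu=2/\kappa^2$. His proof also gives (5), with some $\kappa$, for every strongly admissible $f$ and arbitrary ranks. For $f_0$, condition (5) holds whenever $\kappa\ge1/\sigma_{\min}(PB)$. If $B$ has full row rank, then $\sigma_{\min}(PB)\ge\sigma_{\min}(B)$.

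**Definition 2.2.** A vector $\hat x$ is an *$\varepsilon$-solution* if $\frac12\|\hat x-x_\star\|^2\le\varepsilon^2(f(x_\star)-\min f)$.

For $f_0$ this means $\|\hat x-x_\star\|\le\varepsilon\|x_\star\|$.

An algorithm receives $b$, $f$, the dimensions, and $\kappa_A,\kappa,d,\varepsilon$. An *$A$-product* is one multiplication of a vector by $A$ or $A^\top$, and a *$B$-product* is defined likewise. Queries and outputs may be arbitrary measurable functions of earlier answers and a random seed. Arithmetic is exact, and costs are counted in the worst case.

## 3 The proposed algorithms

We replace $P$ by a Chebyshev approximation, as in [17, 18], and take inexact proximal steps on a cheap model of the dual function, as in gradient sliding [11]. The model is corrected only when a step fails a test, a principle used for Hessians in [8]. Lemma 3.1 bounds the number of failures by $2d$.

### 3.1 The dual function and its model

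Fix $0<\theta\le1/2$. A scaled Chebyshev polynomial $\varphi$ of degree $O(\kappa_A\log(1/\theta))$ satisfies $\varphi(0)=1$ and $|\varphi|\le\theta^2$ on $[\kappa_A^{-2},1]$. Put
$$F=\varphi(A^\top A)^2,\qquad G=I-F.$$
Then $F$ is the identity on $\operatorname{null}(A)$, and its other eigenvalues lie in $[0,\theta^4]$. A product with $F$ or $G$ costs $O(\kappa_A\log(1/\theta))$ $A$-products. Writing $1-\varphi(t)^2=t\tilde\varphi(t)$, we compute $\hat b=\tilde\varphi(A^\top A)A^\top b=GBx_\star$ at the same cost.

Define $x(u)=\nabla f^*(B^\top u)$ and
$$g(w)=f^*(B^\top Gw)-\langle\hat b,w\rangle+f(x_\star).$$
This function is convex, and its gradient
$$\nabla g(w)=GBx(Gw)-\hat b=GPB(x(Gw)-x_\star)$$
is $1$-Lipschitz. By (3), $g(w)$ is the Bregman distance from $x(Gw)$ to $x_\star$, and $g(0)=f(x_\star)-\min f$. Hence $x(Gw)$ is an $\varepsilon$-solution as soon as $g(w)\le\varepsilon^2g(0)$.

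Let $W=\{w:g(w)=0\}$. We have
$$\sqrt{g(w)}\le\kappa\|\nabla g(w)\|,\qquad\operatorname{dist}(w,W)\le2\kappa\sqrt{g(w)}.\tag{6}$$
The first inequality follows from (5) and $(1-\theta^4)^2\ge1/2$. The second is a standard consequence [9]. Indeed, along the gradient flow, $\frac{d}{dt}\sqrt g\le-\|\nabla g\|/(2\kappa)$ while $g>0$. The flow therefore has length at most $2\kappa\sqrt{g(w)}$. Its limit is stationary and so lies in $W$.

We maintain a matrix $\hat F$, initially zero. To *test* a vector $v$, compute $r=(F-\hat F)v$. The test passes if $\|r\|\le\theta\|v\|$. Otherwise it fails, and we make the symmetric rank-one update $\hat F\leftarrow\hat F+rr^\top/(v^\top r)$. The next proof uses a determinant argument like that for pivoted Cholesky factorization [7].

**Lemma 3.1.** *In any sequence of tests, $0\preceq\hat F\preceq F$ throughout, and at most $2d$ tests fail.*

*Proof.* Let $v_1,\dots,v_k$ be the first $k\ge1$ failing vectors, normalized. Let $R_i$ be $F-\hat F$ just before the $i$th failure. If $0\preceq R_i\preceq I$, then $v_i^\top R_iv_i\ge\|R_iv_i\|^2>\theta^2$. Put $y_i=R_iv_i/(v_i^\top R_iv_i)^{1/2}$. By Cauchy–Schwarz, $R_{i+1}=R_i-y_iy_i^\top\succeq0$, which proves the first assertion by induction.

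Also $R_{i+1}v_i=0$. For $j>i$ we have $0\preceq R_j\preceq R_{i+1}$, so $R_jv_i=0$ and $v_i^\top y_j=0$. With $V=[v_1\cdots v_k]$ and $Y=[y_1\cdots y_k]$, the matrix $V^\top Y$ is thus triangular, with diagonal entries exceeding $\theta$. Consequently
$$\theta^{2k}<\det(V^\top Y)^2\le\det(V^\top V)\det(Y^\top Y)\le\theta^{4(k-d)}.$$
The last step uses Hadamard's inequality and $YY^\top\preceq F$. It follows that $k<2d$. ∎

Given an *anchor* $a$ and the current $\hat G=I-\hat F$, put
$$u(w)=Ga+\hat G(w-a),\qquad p(w)=B\big(x(u(w))-x(Ga)\big),$$
$$\hat g(w)=f^*(B^\top u(w))+\langle\nabla g(a)-\hat GBx(Ga),w\rangle.$$
The model $\hat g$ is convex, with $1$-Lipschitz gradient $\nabla\hat g(w)=\nabla g(a)+\hat Gp(w)$. Once $Ga$ and $\nabla g(a)$ are known, evaluating $\nabla\hat g$ takes two $B$-products and no $A$-product.

To *check* a point $w$, we test $w-a$ and $p(w)$. The check passes if both tests pass.

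**Lemma 3.2.** *Given $v$ and $s\ge1$, we can compute a point $w=\operatorname{Prox}(v)$ with $O(s)$ evaluations of $\nabla\hat g$ such that, if $w$ passes its check,*
$$\|s^2\nabla g(w)+w-v\|\le\tfrac14\|w-v\|+2\theta s^2\|w-a\|.\tag{7}$$

*Proof.* Apply (4) to the $1$-strongly convex function $\psi=s^2\hat g+\frac12\|\cdot-v\|^2$. With $N=O(s)$ we obtain
$$\|\nabla\psi(w)\|\le\tfrac15\|v-w_\psi\|\le\tfrac15\big(\|v-w\|+\|\nabla\psi(w)\|\big).$$
Hence $\|\nabla\psi(w)\|\le\frac14\|w-v\|$. Moreover,
$$\nabla g(w)-\nabla\hat g(w)=GB\big(x(Gw)-x(u(w))\big)+(G-\hat G)p(w).$$
Here $Gw-u(w)=(G-\hat G)(w-a)$ and $\|p(w)\|\le\|w-a\|$. If the check passes, each of the two terms has norm at most $\theta\|w-a\|$. ∎

### 3.2 The case $d+1\ge L$

We use a restarted accelerated proximal extragradient iteration [13].

> **Algorithm 1.**
>
> **Initialize:** $s=\max\{1,\kappa L/(d+1)\}$, $\theta=1/(4s^2)$, $N=\lceil8\kappa/s\rceil$, and $w=0$.
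>
> **Repeat** $\lceil L\rceil$ times: set $w_0=u_0=w$, perform steps 1–3 for $k=1,\dots,N$, and set $w=w_N$.
>
> 1. Set $v_k=((k-1)w_{k-1}+2u_{k-1})/(k+1)$.
> 2. If $s=1$, set $w_k=v_k-\nabla g(v_k)$. Otherwise build the model with anchor $v_k$, set $w_k=\operatorname{Prox}(v_k)$, and check $w_k$. If the check fails, redo this step.
> 3. Set $u_k=u_{k-1}-\frac12s^2k\,\nabla g(w_k)$.
>
> **Output:** $x(Gw)$.

**Theorem 3.3.** *If $d+1\ge L$, Algorithm 1 returns an $\varepsilon$-solution of every instance in $\mathcal C(\kappa_A,\kappa,d)$ with $O(\kappa_A\Phi)$ $A$-products and $O(\kappa L)$ $B$-products.*

*Proof.* Every accepted step satisfies $\|s^2\nabla g(w_k)+w_k-v_k\|\le\|w_k-v_k\|$. This follows from the Lipschitz bound if $s=1$, and from (7) otherwise. Squaring gives
$$\langle\nabla g(w_k),w_k-v_k\rangle\le-\tfrac12s^2\|\nabla g(w_k)\|^2.$$

Let $w_\star$ be the point of $W$ nearest to $w_0$. Put $a_k=s^2k/2$, $S_k=s^2k(k+1)/4$, and $E_k=S_kg(w_k)+\frac12\|u_k-w_\star\|^2$. Then $S_k=S_{k-1}+a_k$ and $S_kv_k=S_{k-1}w_{k-1}+a_ku_{k-1}$. Convexity and $a_k^2\le s^2S_k$ give
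$$E_k-E_{k-1}\le S_k\langle\nabla g(w_k),w_k-v_k\rangle+\tfrac12a_k^2\|\nabla g(w_k)\|^2\le0.$$
By (6), $g(w_N)\le8\kappa^2g(w_0)/(s^2N^2)\le g(w_0)/8$. The final point therefore satisfies $g(w)\le8^{-L}g(0)\le\varepsilon^2g(0)$.

If $s=1$, there are $O(\kappa L)$ steps, each with $O(\kappa_A)$ $A$-products and $O(1)$ $B$-products. In this case $\Phi\ge\kappa L\log2$.

If $s>1$, there are $O(\kappa L/s)=O(d+1)$ accepted steps, because $s\le\kappa$. Lemma 3.1 allows at most $2d$ rejected steps. Each step costs $O(\kappa_A\log(1+s))$ $A$-products and $O(s)$ $B$-products. ∎

### 3.3 The case $d+1<L$

Here we take several proximal steps with one model and check only three of them.

> **Algorithm 2.**
>
> **Initialize:** $s=6\kappa$, $j=\lceil L/(d+1)\rceil$, $\theta=3^{-j}/(16s^2)$, and $a=0$.
>
> **Repeat** until $d+1$ rounds have been accepted:
>
> 1. Build the model with anchor $a$, and set $w_0=a$.
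> 2. For $k=1,2,\dots$, compute $w_k=\operatorname{Prox}(w_{k-1})$, $t_k=\|w_k-w_{k-1}\|$, and $T_k=3^{1-k}t_1$. Stop at the first index $i$ with $t_i>T_i$ or $i=j$.
> 3. Check $w_1$, $w_{i-1}$, and $w_i$. If all pass, accept the round and set $a=w_i$.
>
> **Output:** $x(Ga)$.

**Theorem 3.4.** *If $d+1<L$, Algorithm 2 returns an $\varepsilon$-solution of every instance in $\mathcal C(\kappa_A,\kappa,d)$ with $O(\kappa_A\Phi)$ $A$-products and $O(\kappa L)$ $B$-products.*

*Proof.* Consider an accepted round. We have $i\ge2$, since $j\ge2$ and $t_1=T_1$. Let $k\in\{1,i-1,i\}$ and $e=s^2\nabla g(w_k)$. The stopping rule gives $\|w_k-a\|\le t_k+\frac32t_1$, so (7) yields
$$\|e-(w_{k-1}-w_k)\|\le\big(\tfrac14+\tfrac1{24}\big)t_k+\tfrac1{16}T_j\le\tfrac12\max\{t_k,T_k\}.$$

If $t_k\le T_k$, then $\|e\|\le\frac32T_k$, and (6) gives
$$\sqrt{g(w_k)}\le T_k/(24\kappa).\tag{8}$$
If $t_k\ge T_k$, then $\|e\|\le\frac32t_k$. For $w_\star\in W$, convexity gives $\langle e,w_{k-1}-w_\star\rangle\ge\langle e,w_{k-1}-w_k\rangle\ge t_k^2/2$. Hence
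$$t_k\le3\operatorname{dist}(w_{k-1},W)\le6\kappa\sqrt{g(w_{k-1})}.\tag{9}$$

Suppose that $t_i>T_i$. Then (9) at $i$ and (8) at $i-1$ give $t_i\le T_{i-1}/4\le T_i$, a contradiction. So $i=j$ and $t_j\le T_j$. Now (8) at $j$ and (9) at $1$ give $\sqrt{g(w_j)}\le3^{-j}\sqrt{g(w_0)}$. After $d+1$ accepted rounds, $g(a)\le9^{-L}g(0)\le\varepsilon^2g(0)$.

By Lemma 3.1 there are at most $3d+1$ rounds. Each costs $O(\kappa_A(j+\log\kappa))$ $A$-products and $O(j\kappa)$ $B$-products. Finally, $(d+1)j\le2L$ and $\log\kappa\le\log(1+\kappa L/(d+1))$. ∎

## 4 Constructed examples and lower bounds

In the examples below, information advances by at most one level per product with $A$, and $B$ cannot advance it. Such chains go back to Nemirovski and Yudin [15], and chains alternating between two operators appear in [18]. Our construction uses exponentially decaying null vectors, whose tails are coupled by $B$. The decay produces the logarithm in (2).

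**Definition 4.1.** Let $ABx=b$ be consistent, with $n=\ell$ and minimum norm solution $x^\circ$. Assign a nonnegative integer *level* to each coordinate of $\mathbb R^\ell$. The level of a row of $A$ is the largest level in its support. The system is a *chain of depth $\tau$* if $A$ satisfies Definition 2.1(a) and the following hold.

- (i) $B=\Pi_1+\omega\Pi_2$, where $1/\kappa\le\omega\le1$ and $\Pi_1,\Pi_2$ are complementary orthogonal projectors. They have no entries between different levels, and neither annihilates $x^\circ$.
- (ii) The vector $b$ is supported on rows of level $0$. Each row of $A$ either is supported in one level or has exactly two nonzero entries, at consecutive levels. At most one row joins any two consecutive levels.
- (iii) The part of $x^\circ$ on levels $\ge\tau$ has norm at least $2\varepsilon\|x^\circ\|$.

Put $q=(\kappa_A-1)/(\kappa_A+1)$, so that $\log(1/q)\le4/\kappa_A$. In both examples, $Ay=b$ is the displayed system divided by $1+q$.

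### 4.1 Example 1

This example allows any $\kappa\ge1$. Let $h=\lfloor\frac{\kappa_A}4\log\frac\kappa{3\varepsilon}\rfloor\ge1$, and consider
$$y_0=1,\qquad y_k-qy_{k-1}=0\quad(1\le k<2h).$$
The coefficient matrix has singular values in $[1-q,1+q]$, so $A$ is nonsingular and satisfies (a). Give $y_k$ level $k$. Let $\Pi_2$ project onto the coordinates $k\ge h$, and let $\omega=1/\kappa$.

Then $x_k^\circ=q^k$ for $k<h$ and $x_k^\circ=\kappa q^k$ for $k\ge h$. The norm of the second half is $\kappa q^h\ge3\varepsilon$ times that of the first. Since $3\varepsilon/\sqrt{1+9\varepsilon^2}\ge2\varepsilon$, this is a chain of depth
$$\tau=h\ge\frac{\kappa_A}{16}\log\frac\kappa\varepsilon.\tag{10}$$

### 4.2 Example 2

Let $\kappa\ge2$, and let $J$ be an integer with $1\le J\le\min\{d,\kappa L/64\}$. Put
$$h=\Big\lfloor\frac{\kappa_A}4\log\frac{\kappa L}{8J}\Big\rfloor\ge1,\qquad\text{so that}\qquad q^h\ge\frac{8J}{\kappa L}.$$

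**The matrix $A$.** The unknowns are $y_{i,k}$ for $0\le i\le J$ and $|k|\le2h$, with only $k\ge0$ present when $i=0$. The equations are
$$y_{0,0}=1,\qquad y_{i,k}-q\,y_{i,k-\operatorname{sgn}k}=0\quad(k\ne0).$$
Deleting the $J$ columns $(i,0)$ with $i\ge1$ leaves a square matrix $I-qZ$ with $\|Z\|\le1$. So the coefficient matrix has full row rank, nullity $J$, and least singular value at least $1-q$.

The Gram matrix of its rows has diagonal entries at most $1+q^2$. Each row of that Gram matrix has at most two other nonzero entries, of modulus at most $q$. So the largest singular value is at most $1+q$, and (a) holds. The solutions are
$$y_{i,k}=t_iq^{|k|},\qquad t_0=1,\quad t_1,\dots,t_J\in\mathbb R.$$
Give $(i,k)$ the level $2hi+\max\{-h,\min\{k,h\}\}$. Then (ii) holds.

**The matrix $B$.** Let $\Pi_2$ project onto the span of the orthonormal vectors
$$(e_{i,-k}-e_{i-1,k})/\sqrt2,\qquad1\le i\le J,\quad h\le k\le2h.$$
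Each of them lies in a single level. Put $M=\sum_{|k|\le2h}q^{2|k|}$ and $M'=\sum_{k=h}^{2h}q^{2k}$, and note that $M'\ge q^{2h}M/4$. For a solution $y$,
$$\|B^{-1}y\|^2=M_0+M\sum_{i=1}^J\big[t_i^2+\mu(t_i-t_{i-1})^2\big],\qquad\mu=(\omega^{-2}-1)\frac{M'}{2M},\tag{11}$$
where $M_0=\sum_{k=0}^{2h}q^{2k}\le M$.

At $\omega=1/\kappa$ we have $\mu\ge(\kappa^2-1)q^{2h}/8\ge6J^2/L^2$. On the other hand, $\xi=e^{-L/(2J)}$ satisfies
$$\frac\xi{(1-\xi)^2}=\frac1{4\sinh^2(L/(4J))}\le\frac{4J^2}{L^2}.$$
We can therefore choose $\omega\in[1/\kappa,1)$ so that $\mu=\xi/(1-\xi)^2$.

**The solution.** We have $x^\circ=B^{-1}y$, where $y$ minimizes (11). The trial values $t_i=\xi^i$ give $\|x^\circ\|^2\le M/(1-\xi)$. The stationarity equations are solved by $t_i=r_it_{i-1}$, where
$$r_{J+1}=1,\qquad r_i=\frac\mu{1+2\mu-\mu r_{i+1}}.$$
The map $r\mapsto\mu/(1+2\mu-\mu r)$ is increasing on $[\xi,1]$, fixes $\xi$, and sends $1$ below $1$. Hence $\xi\le r_i<1$ for $i\le J$, and $t_i\ge\xi^i$. Since $t_1\ne t_0$ and $y_{0,0}=1$, neither projector annihilates $x^\circ$, so (i) holds.

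Let $i_0=\lceil J/2\rceil$ and $\tau=(2i_0-1)h$. All coordinates with $i\ge i_0$ have level at least $\tau$. The matrix $B^{-1}$ preserves levels and does not decrease norms. Since $\xi^J=\sqrt\varepsilon$, the squared norm of $x^\circ$ on levels $\ge\tau$ is at least
$$M\sum_{i=i_0}^J\xi^{2i}\ge\frac{M\xi^{2J}(1-\xi^J)}{2(1-\xi)}\ge\frac{\varepsilon(1-\sqrt\varepsilon)}2\|x^\circ\|^2\ge4\varepsilon^2\|x^\circ\|^2.$$
So (iii) holds. Because $(t/8)^3\ge1+t$ for $t\ge64$, the depth satisfies
$$\tau\ge\frac{Jh}2\ge\frac{\kappa_A}{48}J\log\Big(1+\frac{\kappa L}J\Big).\tag{12}$$

**Lemma 4.2.** *For $\kappa\ge2$, one of the two examples is a chain of depth $\tau=\Omega(\kappa_A\Phi)$.*

*Proof.* Let $\chi(t)=t\log(1+\kappa L/t)\le\kappa L$, so that $\Phi=L+\chi(d+1)$. Take $J=\min\{d,\lfloor\kappa L/64\rfloor\}$.

- If $J=0$, then $d=0$ or $\kappa L<64$. In either case $\Phi=O(\log(\kappa/\varepsilon))$, and (10) suffices.
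- If $J=d\ge1$, then $\chi(d+1)\le2\chi(J)$.
- If $1\le J<d$, then $\chi(d+1)\le\kappa L\le128J\le128\chi(J)$.

In the last two cases, take the deeper of the chains in (10) and (12). ∎

### 4.3 The lower bound for all randomized algorithms

An arbitrary algorithm may query vectors unrelated to $b$. A random rotation reduces such queries to Gaussian vectors, as in [3, 4, 19]. Those works give eigenvalues large multiplicities. We cannot repeat the chain in this way, because that would multiply its nullity. Instead we hide one copy of it among many copies of a matrix with full column rank.

**Lemma 4.3.** *Suppose a chain of depth $\tau\ge1$ exists, and let $\delta>0$. There are a fixed diagonal matrix $B$ with entries in $\{1,\omega\}$ and a random consistent system $ABx=b$ with the following properties.*

1. *The matrix $A$ satisfies Definition 2.1(a).*
2. *The minimum norm solution $x^\circ$ has a fixed norm and almost surely has no zero entry.*
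3. *Every randomized algorithm that knows $B$ and makes fewer than $\tau$ $A$-products returns $\hat x$ with $\|\hat x-x^\circ\|\ge\sqrt2\,\varepsilon\|x^\circ\|$, with probability at least $1-\delta$.*

*Proof.* For a matrix $A:H_1\oplus H_2\to H_0$, let $S=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}$ act on $H=H_0\oplus H_1\oplus H_2$, and let $\Pi_j$ project onto $H_j$. For the chain, $H_1$ and $H_2$ are given by (i).

A *word* of length $k\ge0$ is a sequence $\pi=(j_0,\dots,j_k)$ in $\{0,1,2\}$ in which exactly one of any two consecutive letters is $0$. Put
$$S_\pi=\Pi_{j_k}S\,\Pi_{j_{k-1}}\cdots S\,\Pi_{j_0},\qquad K=2\tau.$$

*Step 1: a background matrix.* We construct $A'$ with full column rank and singular values in $[1/2,1]$, such that the operators $S'_\pi$ with $|\pi|\le K$ are linearly independent.

Take orthonormal vectors $e_\pi$ indexed by these words, and place $e_\pi$ in the space named by the last letter of $\pi$. Let $S'$ be the adjacency matrix of the forest joining each word to its one-letter extensions. It has the required block form. For $\pi=(j_0,\dots,j_k)$, the vector $S'_\pi e_{(j_0)}$ equals $e_\pi$ plus a combination of basis vectors of shorter words. Also $S'_\pi e_{(j)}=0$ for $j\ne j_0$. This proves linear independence.

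Append zero rows to make the corresponding matrix tall. Join it by a line segment to a matrix of the same shape whose singular values all equal $3/4$. The Gram determinant of the $S'_\pi$, in the trace inner product, is a nonzero polynomial along this segment. So it is nonzero at points arbitrarily near the far end, and we take such a point as $A'$.

*Step 2: dilution.* Let $\bar A$ be the direct sum of the chain matrix and $N$ copies of $A'$. From now on $S$ and $H_j$ refer to $\bar A$. Extend the right-hand side and the solution of the chain by zeros, obtaining $\bar b$ and $\bar x$. In orthonormal bases of $H_1$ and $H_2$, set $B=\operatorname{diag}(I,\omega I)$. Then $\bar x$ is the minimum norm solution of $\bar ABx=\bar b$.

Let $\zeta_1,\dots,\zeta_K$ be independent standard Gaussian vectors in $H$, and put
$$\mathcal R=\operatorname{span}\{S_\pi\zeta_i:|\pi|\le K,\ i\le K\}.$$
Write $r_{\rm ch}$ and $r_{\rm bg}$ for the chain and background parts of a vector $r$.

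Consider the Gram matrix of the background parts of the $S_\pi\zeta_i$, divided by $N$. By the law of large numbers, it converges to a block diagonal matrix with blocks $[\operatorname{tr}(S_\pi'^\top S'_{\pi'})]_{\pi,\pi'}$. This limit is positive definite by Step 1. The law of the Gram matrix of the chain parts does not depend on $N$. So for large $N$, with probability at least $1-\delta$,
$$\|r_{\rm ch}\|\le\|r_{\rm bg}\|\quad\text{for all }r\in\mathcal R.\tag{13}$$

*Step 3: rotation.* Let $Q=\operatorname{diag}(Q_0,Q_1,Q_2)$ have independent Haar orthogonal blocks. The random system has operator $QSQ^\top$ and right-hand side $Q\bar b$. Since $B$ commutes with $\operatorname{diag}(Q_1,Q_2)$, its minimum norm solution is $x^\circ=Q\bar x$. Properties 1 and 2 follow, the latter because $\Pi_1\bar x$ and $\Pi_2\bar x$ are nonzero.

Fix the seed of the algorithm. Call a vector *pure* if it lies in one $H_j$. An $A$-product is obtained from at most two products of $QSQ^\top$ with pure vectors. Let the algorithm also submit the two pure components of its output. It then submits pure vectors $v_1,\dots,v_K$, padded with zeros if necessary.

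We reveal $Q$ gradually. After $t$ submissions it is known on a subspace $V_t$ spanned by pure vectors, starting from $V_0=\operatorname{span}\{\bar b\}$. Conditionally on the past, $Q$ is uniform among the block diagonal orthogonal matrices with this restriction.

Let $v_t\in H_j$, and let $v^\perp$ be its component orthogonal to $QV_{t-1}$. If $v^\perp\ne0$, the direction of $Q^\top v^\perp$ is uniform in $H_j\cap V_{t-1}^\perp$. We generate it as the direction of the projection of the fresh Gaussian $\zeta_t$ onto that space. Next we reveal $Q$ on the pure components of $SQ^\top v_t$, which determines the answer to the query. Let $V_t$ be spanned by $V_{t-1}$, $Q^\top v_t$, and these components.

Each revelation gives the image under $Q$ or $Q^\top$ of a pure vector determined by the past, so conditional uniformity persists. By induction,
$$Q^\top v_t\in\operatorname{span}\{S_\pi\bar b,\ S_\pi\zeta_i:\ |\pi|\le t-1,\ i\le t\}.$$

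*Step 4: the error.* It follows that $Q^\top\hat x=e+r$ with $e,r\in H_1\oplus H_2$. Here $r\in\mathcal R$, and $e$ is a combination of vectors $S_\pi\bar b$ with $|\pi|\le2\tau-1$.

On the chain, multiplication by $A$ raises the largest occupied level by at most one, while $A^\top$ and the projectors do not raise it. So $e$ is supported on the chain levels below $\tau$, and (iii) gives $\|e-\bar x\|\ge2\varepsilon\|\bar x\|$. On the event (13),
$$\|\hat x-x^\circ\|^2\ge\|e-\bar x+r_{\rm ch}\|^2+\|r_{\rm ch}\|^2\ge\tfrac12\|e-\bar x\|^2\ge2\varepsilon^2\|x^\circ\|^2.$$
Averaging over the seed proves property 3. ∎

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Fix $\lambda\ge0$ and $p_0>0$. Suppose a randomized algorithm returns an $\varepsilon$-solution with probability at least $p_0$ on every consistent instance in $\mathcal C(\kappa_A,\kappa,d)$ with $f=f_\lambda$. Then in the worst case it makes*

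1. *at least $c\kappa_A\Phi$ $A$-products, even if $B$ is a known nonsingular diagonal matrix with at most two distinct diagonal entries;*
2. *at least $c\kappa L$ $B$-products, even if $A=I$.*

*Proof.* Put $\kappa_0=\kappa/2$. For the first claim, apply Lemmas 4.2 and 4.3 with $\kappa_0$ in place of $\kappa$. This changes $\Phi$ by at most a factor of two.

For the second claim, apply Lemma 4.3 to Example 1 with $(\kappa_A,\kappa)$ replaced by $(\kappa_0,1)$. The second factor is then the identity. Use the random matrix as $B$, and take $A=I$.

In both cases $C=PB$ satisfies $\sigma_{\min}(C)\ge1/\kappa_0$. For $\lambda=0$ the instances lie in the class, and choosing $\delta<p_0$ proves the claims.

Now let $\lambda>0$, and put $\eta=\lambda\sqrt n$. Replace $b$ by $tb$, where the constant $t$ is so large that
$$2\eta<(\sqrt2-1)\varepsilon t\|x^\circ\|\qquad\text{and}\qquad\Pr\big(t\min_i|x_i^\circ|\ge9\eta\big)\ge1-\delta.$$
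Optimality gives $\sigma_\star\in\partial\|x_\star\|_1$ with $x_\star+\lambda\sigma_\star\in\operatorname{range}(C^\top)$. The projection of $x_\star$ onto this range is $tx^\circ$, so $\|x_\star-tx^\circ\|\le\eta$. On the displayed event, all entries of $x_\star$ therefore have modulus at least $8\eta$.

We verify (5) on that event. Let $z=x+\lambda\sigma\in\operatorname{range}(C^\top)$ with $\sigma\in\partial\|x\|_1$, and put $e=x-x_\star$.

- If $\|e\|<8\eta$, then $\sigma=\sigma_\star$. Hence $e\in\operatorname{range}(C^\top)$ and $D_{f,z}(x,x_\star)=\frac12\|e\|^2\le\frac12\kappa_0^2\|Ce\|^2$.
- Otherwise, $D_{f,z}(x,x_\star)\le\frac12\|e\|^2+2\eta\|e\|\le\frac34\|e\|^2$. The vector $e$ lies within $2\eta\le\|e\|/4$ of $\operatorname{range}(C^\top)$, so $\kappa_0\|Ce\|\ge\frac34\|e\|$. Hence $D_{f,z}(x,x_\star)\le\frac43\kappa_0^2\|Ce\|^2$.

Both bounds imply (5), so the instance lies in the class.

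Finally, $2f(x_\star)\le2f(tx^\circ)\le(t\|x^\circ\|+\eta)^2$. Every $\varepsilon$-solution thus satisfies
$$\|\hat x/t-x^\circ\|\le\varepsilon\|x^\circ\|+2\eta/t<\sqrt2\,\varepsilon\|x^\circ\|.$$
Suppose the algorithm uses fewer than $\tau$ products with the random matrix on all instances in the class. Stop it at that budget on other inputs. Lemma 4.3 then gives $(1-\delta)p_0\le\delta$, which is false for small $\delta$. ∎

### 4.4 The lower bound for row and column sampling

For methods of Du's type, the examples give an additional factor $m$. Let $B$ be square.

A *sampled span method* stores vectors in $\mathbb R^\ell$ and $\mathbb R^m$, starting from $0$ and $b$. At no cost it may form linear combinations and multiply by $B$, $B^\top$, or any diagonal matrix. The coefficients may depend on the entire instance.

At each step it draws a row $i$ and a column $j$ of $A$, independently of the past, with probabilities proportional to their squared norms. During that step it may also multiply by $I_{:,i}A_{i,:}$, by $A_{:,j}I_{j,:}$, and by their transposes.

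The class contains RK-RRK and RGS-RRK for $f_\lambda$ with zero initial vectors, together with their variants using relaxation or momentum. It does not contain greedy selection rules or methods that store rows for later use.

**Theorem 4.5.** *Let $\tau=\Omega(\kappa_A\Phi)$ be the depth in Lemma 4.2, and let $m\ge20\kappa^2\tau$. There is a consistent instance in $\mathcal C(\kappa_A,\kappa,d)$, with $m$ rows and $f=f_0$, on which every sampled span method fails to produce an $\varepsilon$-solution within $m\tau/16$ steps with probability at least $1/2$. This instance satisfies*
$$\|A\|_{\rm F}^2/\sigma_{\min}^2(A)\le m\kappa_A^2,\qquad\|B\|_{\rm F}^2/\sigma_{\min}^2(B)\le2m.\tag{14}$$

*Proof.* Either example has at most $20\tau$ rows and columns. Add equations $y_{\rm new}/(1+q)=0$ in new coordinates of level $0$ until there are $m$ rows. Let $B$ equal $\omega I$ on the new coordinates. The result is still a chain of depth $\tau$. The first bound in (14) follows from (a). The second follows from $\|B\|_{\rm F}^2/\omega^2\le m+20\kappa^2\tau$.

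Every row of $(1+q)A$ has squared norm in $[1,2]$, and every column has squared norm at most $2$. So any given row or column is drawn with probability at most $2/m$.

Call the largest level occupied by a stored vector the *front*. By (ii), at most one entry of $A$ maps a coordinate of level $k$ to a row of level $k+1$. Only these entries can raise the front, and each row or column contains at most one of them. A step therefore raises the front with probability at most $4/m$, and by at most two.

After at most $m\tau/16$ steps, the expected front is at most $\tau/2$. By Markov's inequality, it is below $\tau$ with probability at least $1/2$. In that case (iii) excludes an $\varepsilon$-solution. ∎

**Remark 4.6.** For $f_0$, the rate in [5, Remark 3.2] is arbitrarily close to
$$\rho=\max\big\{1-\sigma_{\min}^2(A)/\|A\|_{\rm F}^2,\ 1-\sigma_{\min}^2(B)/\|B\|_{\rm F}^2\big\}.$$
This rate corresponds to about $L/(1-\rho)$ steps. By (14), $1/(1-\rho)\le m\kappa_A^2$. When $d+1\ge\kappa L$, Theorem 4.5 therefore requires
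$$\Omega\Big(\frac\kappa{\kappa_A}\cdot\frac L{1-\rho}\Big)$$
steps. For $\kappa_A=2$ and $\varepsilon=1/25$, both examples have $\tau=O(\kappa)$, so we may take $m=O(\kappa^3)$. The loss is then $\Omega(m^{1/3})$.

## 5 Concluding remarks

We have determined, up to absolute constants, the number of products with each factor needed to solve (1) on $\mathcal C(\kappa_A,\kappa,d)$. The full-rank cost $\kappa_A\log(\kappa/\varepsilon)$ for the first factor persists while $d=O(1+L/\log\kappa)$. The cost then grows, and it reaches $\kappa_A\kappa L$ when $d$ is of order $\kappa L$. The optimal cost for the second factor does not depend on $d$.

Three restrictions remain.

- The chains have dimension $O(\tau)$, but the background in Lemma 4.3 has dimension at least exponential in $\tau$. We do not know whether Theorem 4.4 holds in polynomial dimension for all $d$.
- The hard instances for $f_\lambda$ have dense solutions, so a promise of sparsity might lower the cost.
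- The algorithms assume exact arithmetic and known parameters. They do not cover inconsistent systems with $AA^\dagger b\notin\operatorname{range}(AB)$, which can occur when $B$ lacks full row rank. For $f_0$, that case is the general problem of applying the pseudoinverse of a product [6].
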